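# A probing predictive safety filter for incrementally stabilizable systems: safety for large Lipschitz constants and bounds on excess interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive safety filter of Wabersich and Zeilinger keeps an uncertain nonlinear system safe under arbitrary learning inputs, provided that its model confidence map has a small Lipschitz constant. It does not bound how often safe inputs are overruled. We address both points for deterministic systems with Lipschitz, incrementally stabilizable models, valid Lipschitz error bounds, and a terminal set that is invariant with some slack. If the real system is also incrementally stabilizable, our filter is safe for every Lipschitz constant. Suppose further that the true backup plans from each state form a connected set and that the online problems are solved globally. Then, at all but $(N+B)d$ time steps, the filter modifies the learning input no more than a filter with the exact model and constraint margin $3\epsilon$. Here $N$ is the horizon, $d$ counts the steps at which the error bound is at least $c\epsilon$, and $B,c$ are independent of $N$ and $\epsilon$. For models linear in $p$ features, exact measurements give $d\le p$, and we show that the order $Np$ is optimal in the worst case. For analytic features and compact constraints, connectedness is not needed.

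## 1 Introduction

Reinforcement learning (RL) on a physical system has to respect constraints while the dynamics are still uncertain. The predictive safety filter (PSF) of Wabersich and Zeilinger (2021) separates this requirement from the learning task. It passes a proposed input if it finds a backup trajectory to a known safe set through a region where its model is accurate. Their main result, Theorem 4.6, gives constraint satisfaction at all times with a prescribed probability.

That theorem has two limitations. First, the Lipschitz constant of the model confidence map must be small relative to the constraint tightening. This constant is determined by the model class and the data, and it can be large at the edge of the explored region. Second, the theorem concerns safety alone, which a filter that ignores the learner also achieves. An input that is safe for the real system may be rejected forever, because the data needed to certify it are never collected.

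*Concept:* We change the PSF in two ways. The model must be confident along the backup plan and also along short nominal branches, obtained by perturbing a few consecutive inputs. In addition, when the filter cannot certify an input, it searches for a short, safe detour from a backup plan that yields new information. We call this a probe. Branches control the tracking error for any Lipschitz constant, and probes ensure that the required confidence is eventually acquired.

*Contributions:* We assume Lipschitz, incrementally stabilizable models with valid Lipschitz error bounds, and a terminal set that is invariant with slack.

1. The filter is safe if the error bound has a small Lipschitz constant *or* the real system is incrementally stabilizable. In the second case the Lipschitz constant is arbitrary. The tolerated model error is independent of the horizon $N$, and the model may be updated online.
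2. If the true backup plans from each state form a connected set, the filter is at least as permissive as an exact-model filter with margin $3\epsilon$ at all but $(N+B)d$ steps, for every learning algorithm. Here $d$ counts model updates, which are triggered at an error level $c\epsilon$. Neither $B$ nor $c$ depends on $N$ or $\epsilon$.
3. For models linear in $p$ features and exact measurements, the bound is $(N+B)p$. For analytic features and compact constraints it holds without connectedness. A planar example shows that every filter with safety level above $1/2$ needs order $Np$ such interventions in expectation.

*Discussion:* As in the original PSF, the system is deterministic and the state is measured. The Lipschitz nominal model and the slack in the terminal set are additional assumptions. The permissiveness results require global solutions of the online problems. Our constants are conservative, and we make no claim about real-time implementation.

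## 2 Related Work

*Robust predictive control and safety filters:* The tightening of the original PSF comes from Köhler et al. (2018). Köhler et al. (2021) treat state and input dependent uncertainty by predicting a tube size online, and Dubied et al. (2025) combine such tubes with Gaussian process updates. Tubes can accommodate a large Lipschitz constant. However, they stay narrow over long horizons only under a small-gain condition, or if the error bound is small on a full neighborhood of the plan. That neighborhood may contain states which cannot be visited. Adaptive and learned filters are given by Didier et al. (2021), Goodall and Belardinelli (2026), and Frauenknecht et al. (2026). To our knowledge, none of these works bounds the number of interventions in excess of an exact-model filter. Oh et al. (2025) show why this matters: a sufficiently permissive filter preserves the asymptotic optimality of RL.

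*Safe exploration:* Koller et al. (2018) explore subject to a return trajectory. Ahmadi et al. (2023) bound the number of measurements needed to learn a linear system safely, and Wendl et al. (2026) treat episodic safe RL. The closest result is due to Prajapat et al. (2025). Their controller explores a connected set of safe policies in finite time without resets. We take two ideas from it: confidence is propagated through a connected set of plans, and a failure to reach an informative point is itself informative. Their tolerances are linked by sums $\sum_{i<N}L^i$ of powers of a Lipschitz constant, so the required model accuracy is exponentially small in the horizon when $L>1$. In our connected case it is independent of the horizon, and the inputs come from an arbitrary external learner. The assumptions differ. They allow bounded process noise and do not assume incremental stabilizability, but they require controllability within the safe set.

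*Related proof techniques:* Charging exceptional steps to informative observations goes back to Kearns and Singh (2002), and the rank argument for linear models appears in Li et al. (2008). Model updates triggered by uncertainty are used by Umlauft and Hirche (2020). Lemma A.1 is a standard shadowing argument (Pilyugin, 1999). For imitation learning in smooth systems, Zhang et al. (2025) show that input noise excites the directions in which errors can compound. Our branches rest on a similar intuition, but give a worst-case certificate without differentiability.

## 3 Problem Statement

*Notation:* The Euclidean norm is $\|\cdot\|$. For a pair $z=(x,u)$ we set $|z|=\max\{\|x\|,\|u\|\}$, and for a state $|x|=\|x\|$. The set $\mathbb A\ominus s$ consists of the points whose closed $s$-ball lies in $\mathbb A$.

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad f=f(\cdot\,;\theta_{\mathcal R}),\tag{1}$$
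where the unknown parameter $\theta_{\mathcal R}$ has a known prior. The state constraint set $\mathbb X\subseteq\mathbb R^n$ is closed, the input constraint set $\mathbb U\subset\mathbb R^m$ is compact, and $\mathbb Z=\mathbb X\times\mathbb U$. A closed terminal set $\mathcal S^t\subseteq\mathbb X$ is given. A learning algorithm proposes inputs $u_{\mathcal L}(k)$, which may depend on the past in any way. The filter must select $u(k)$ so that
$$\Pr\big(\forall k\ge0:\ (x(k),u(k))\in\mathbb Z\big)\ge p_{\mathcal S}.\tag{2}$$

For a map $g$, a *$g$-trajectory* of length $\ell\ge0$ is a sequence $P=(P_0,\dots,P_\ell)$ with $P_i=(\mu_i,v_i)$ and $\mu_{i+1}=g(P_i)$ for $i<\ell$, and $P_\ell=\mu_\ell$. We write $|P-P'|=\max_i|P_i-P'_i|$. The trajectory has *margin* $s$ if
$$\mu_0\in\mathbb X,\qquad v_i\in\mathbb U\ominus s,\quad \mu_{i+1}\in\mathbb X\ominus s\quad(i<\ell).$$
It is a *plan* with margin $s$ if also $\mu_\ell\in\mathcal S^t\ominus s$. For $\ell=0$ we require only $\mu_0\in\mathcal S^t$.

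Fix a horizon $N\ge1$ and a margin $\epsilon>0$. Let $\mathcal P_s(x)$ be the set of $f$-plans from $x$ with length $N$ and margin $s$. A PSF that knows $f$ and uses margin $3\epsilon$ modifies a proposed input by
$$J^\star(x,u_{\mathcal L})=\inf\{\|u_{\mathcal L}-v_0\| : P\in\mathcal P_{3\epsilon}(x)\},\qquad\inf\emptyset=\infty.\tag{3}$$

**Definition 3.1.** Step $k$ is an *excess intervention* if $\|u(k)-u_{\mathcal L}(k)\|>J^\star(x(k),u_{\mathcal L}(k))$. The total number of excess interventions over all $k\ge0$ is denoted by $K$.

In particular, $K$ counts every rejection of an input that the exact-model filter would pass. Our goal is to ensure (2) and to bound $K$.

## 4 Predictive safety filter

Section 4.1 describes how plans are certified for a given model. Section 4.2 adds probing and model updates, and states the main result. The design parameters $T,B,R,b,\Gamma,\gamma,\sigma,\eta$ are fixed in Section 4.3.

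### 4.1 Certification with a given model

We use incremental stabilizability in trajectory form. Fix $\kappa\ge1$, $\lambda\in(0,1)$ and $\bar s\ge\epsilon$.

**Definition 4.1.** A map $g:\mathbb Z\to\mathbb R^n$ is *stabilizable* if the following holds. For every $g$-trajectory $P$ with margin $s\le\bar s$, and every $x\in\mathbb X$ with $\kappa\|x-\mu_0\|\le s$, there is a $g$-trajectory $P'$ from $x$ of the same length with
$$|P'_i-P_i|\le\kappa\lambda^i\|x-\mu_0\|\quad\text{for all }i.\tag{4}$$
We call $P'$ a *correction* of $P$.

Assumption 4.3 of Wabersich and Zeilinger (2021) implies this property. In their notation, iterating the Lyapunov decrease gives $\lambda=\sqrt\rho$, $\kappa=\max\{1,\pi_{\max}\}\sqrt{c_u/c_l}$ and $\bar s=\sqrt{\delta/c_u}$.

To *track* a trajectory, we replace at each step the remainder of the current reference by a correction from the measured state, and apply its first input. This is a feasibility problem, so no feedback law has to be known. If no correction exists, any input in $\mathbb U$ is applied. Under our assumptions this does not occur.

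**Assumption 4.2.** At each time $k$, a model $\hat f_k:\mathbb Z\to\mathbb R^n$ and an error bound $r_k:\mathbb Z\to\mathbb R_{\ge0}$ are available. Both are $L$-Lipschitz for some fixed $L\ge1$, the model is stabilizable, and
$$\|f(z)-\hat f_k(z)\|\le r_k(z)\quad\text{for all }z\in\mathbb Z.\tag{5}$$

A set-valued confidence map $\mathcal E$ that is Lipschitz in the Hausdorff metric gives such a bound through $r(z)=\sup_{e\in\mathcal E(z)}\|e\|$. We drop the index $k$ when the model is fixed, and call $\hat f$-trajectories *nominal*.

Requiring $r\le\gamma$ along a plan is insufficient when $L$ is large. Take $\hat f(x,u)=u$, $r=\gamma+2|x|$ and the plan that rests at the origin. An admissible error with the sign of $u$ gives $|x^+|\ge\gamma+2|x|$ for every controller, so any tube based on this bound grows exponentially.

We therefore also test points near the plan. A *branch* of a nominal trajectory $P$ of length $\ell$ is a sequence of pairs $Q_j,\dots,Q_i$, with $0\le j\le i<\ell$ and $i-j\le T$, that starts in $\mu_j$, obeys $\hat f$, and has inputs $v_t+o_t$ with offsets $\|o_t\|\le R$. Define
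$$\bar r(P)=\sup\{r(Q_i): Q_j,\dots,Q_i\text{ is a branch of }P\},\tag{6}$$
with $\bar r(P)=0$ if $\ell=0$. The online problem is
$$
\begin{aligned}
\min_{P}\ \ &\|u_{\mathcal L}(k)-v_0\|\\
\text{s.t. }\ &P\text{ is a nominal plan from }x(k)\text{ with length }N\text{ and margin }2\epsilon,\\
&\bar r(P)\le\gamma .
\end{aligned}\tag{7}
$$
This involves only points that the nominal system can reach. The next assumption makes these points sufficient.

**Assumption 4.3.** At least one of the following holds: (i) the real system $f$ is stabilizable; (ii) every $r_k$ is Lipschitz with constant $(1-\lambda)/(4\kappa)$.

Case (ii) is a smallness condition of the kind used for the original PSF, without the dependence on the tightening. Case (i) places no restriction on $L$, and no stabilizing controller for $f$ has to be known.

The reason why (i) suffices is that the nominal system could follow the real trajectory by using corrections for $f$. After $T$ steps it would be much closer to the real state than the plan is, and it would still be on a branch. This reduces the relevant Lipschitz constant from $L$ to $L\kappa\lambda^T$. Some assumption is needed for this argument. For $\hat f=0$, $r=\gamma+2|x|$ and $f=\gamma+2x$, the zero trajectory has $\bar r=\gamma$, while the real state diverges.

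### 4.2 Probing predictive safety filter

We do not assume that the initial model is accurate anywhere. Instead, the terminal set must tolerate small perturbations.

**Assumption 4.4.** A controller $\pi^t:\mathcal S^t\to\mathbb U$ is known such that, with $z^t(x)=(x,\pi^t(x))$,
$$x\in\mathcal S^t,\ \ |z-z^t(x)|\le2\epsilon\quad\Longrightarrow\quad z\in\mathbb Z,\ \ f(z)\in\mathcal S^t\ominus2\epsilon .$$

Step $k$ is *informative* if $r_k(x(k),u(k))\ge\eta$. The model and its error bound change only after informative steps, and we denote the total number of these steps by $d(\eta)$. Section 5 bounds $d(\eta)$ for two model classes.

Constraint (7) cannot be used for exploration, because it requires the surroundings of a point to be known before the point is visited. A probe suspends this requirement for at most $B$ steps. Let $H=N+B$.

**Definition 4.5.** A *probe* at $x$ consists of

- a nominal plan $P$ from $x$ with length $\ell<H$, margin $\epsilon/4$ and $\bar r(P)\le\Gamma$;
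- a *detour*, which is a sequence of pairs $Q_j,\dots,Q_i$ with $0\le j\le i\le\ell$ and $i-j<B$ that starts in $\mu_j$ and obeys $\hat f$.

The detour must satisfy $r(Q_t)\ge\sigma$ for some $t$, and one of the following conditions.

**(P1)** $i<\ell$ and $r(Q_t)\le\Gamma$ for all $t$. The trajectory $(Q_j,\dots,Q_i,\hat f(Q_i))$ has margin $\epsilon/4$, and $\|\hat f(Q_i)-\mu_{i+1}\|\le b/2$.

**(P2)** $i=\ell$ and $r(Q_t)\le\Gamma$ for $t<\ell$. The detour up to the state of $Q_\ell$ has margin $\epsilon/4$, and $|Q_\ell-z^t(\mu_\ell)|\le\epsilon$.

A probe is executed by tracking $P$ for $j$ steps and then applying the detour inputs in open loop. In case (P1), the part of $P$ from index $i+1$ is tracked afterwards. A probe lasts at most $H$ steps.

The filter stores one *backup*, which is a solution of (7) or a probe. A backup is always executed with the model under which it was computed.

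**Algorithm 1.** At time $k$, carry out the first applicable line.

1. If the backup is an unfinished probe that has had no informative step, continue it.
2. If (7) has optimal value zero, store an optimal plan and apply $u_{\mathcal L}(k)$.
3. If a probe at $x(k)$ exists, store it and apply its first input.
4. If (7) is feasible, store an optimal plan and apply its first input.
5. Continue the backup, by tracking if it is a plan. If it is finished or absent, apply $\pi^t(x(k))$.

We can now state the main result.

**Theorem 4.6.** *Let Assumptions 4.2, 4.3 and 4.4 hold on an event $\Omega$ with $\Pr(\Omega)\ge p_{\mathcal S}$, and choose the parameters as in Section 4.3. Suppose that $x(0)\in\mathcal S^t$ or that (7) is feasible at $k=0$. Then Algorithm 1 has the following properties on $\Omega$, for every sequence of learning inputs.*

**(a)** *The constraints hold at all times. Hence (2) holds.*

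**(b)** *If $\mathcal P_\epsilon(x)$ is connected or empty for every $x\in\mathbb X$, and $\sigma=\gamma$, then $\eta=c\epsilon$ and*
$$K\le(N+B)\,d(\eta).\tag{8}$$
*The constants $B$, $c$ and $\gamma/\epsilon$ are positive and depend only on $\kappa$, $\lambda$ and $L$.*

**(c)** *Suppose instead that $\mathbb X$ is compact, $\hat f_k=f_0+\theta_k^\top\phi$ and $r_k=\|M_k\phi\|$. Let $f_0$ and $\phi$ be real analytic on $\mathbb R^{n+m}$, and let the matrices $(\theta_k,M_k)$ lie in a fixed compact set $\mathcal C$. Then (8) holds without any connectedness assumption for all sufficiently small $\sigma>0$. The threshold for $\sigma$ may depend on $N$, $\epsilon$ and the model class, but not on $f$ or the learner.*

The proof is given in the appendix. Its central step is that, when no probe exists, every sufficiently interior plan with $\bar r\le\Gamma$ in fact has $\bar r\le\sigma$. The gap between these two levels lets confidence spread from one plan to its neighbors without loss.

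**Remark 4.7.** The hypothesis in (b) concerns only the realized system. It holds, for example, if $f$ is affine and the constraint sets and terminal set are convex, however nonlinear the other plausible models are. Without it, the proof still gives (8) when the infimum in (3) is restricted to a suitable connected component of $\mathcal P_\epsilon(x(k))$.

### 4.3 Design parameters

Set $G=\kappa/(1-\lambda)$ and $A=12LG^2$. The branch length $T$ and the detour length $B>T$ are the smallest integers with
$$4LG\kappa\lambda^T\le1,\qquad 6\kappa^2A\Lambda\lambda^{B-T-1}\le1,\qquad\text{where }\Lambda=L^{T+1}.\tag{9}$$
With $D=(3L)^BA$, the remaining parameters are
$$R=\frac{\epsilon}{4\kappa\Lambda},\quad b=\frac{R}{3\kappa A},\quad\Gamma=\frac{b}{2D},\quad\gamma=\frac{\Gamma}{4\kappa A\Lambda},\quad\sigma\in(0,\gamma],\quad\eta=\frac{\sigma}{2LD}.\tag{10}$$

Here $b$ is the offset from which tracking can safely resume after a detour. The levels $\Gamma$ and $\gamma$ are the model errors tolerated in probes and in ordinary plans. A probe aims at uncertainty $\sigma$ and is guaranteed to meet uncertainty $\eta$. None of these formulas contains $N$.

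Problem (7) has the same decision variables as the original PSF. Its confidence constraint consists of stagewise maxima over at most $m(T+1)$ offset variables. The search for a probe is a feasibility problem for each choice of indices. The proof of (a) uses only feasibility of the stored backups, whereas (b) and (c) need global solutions.

## 5 Application to examples

### 5.1 Feature models and Lipschitz models

*Feature models:* Let $f=f_0+\theta_{\mathcal R}^\top\phi$, where $f_0$ and $\phi:\mathbb Z\to\mathbb R^p$ are known and Lipschitz. Both examples of Wabersich and Zeilinger (2021) use models that are linear in the parameters. Let $\Theta$ be compact with $\Pr(\theta_{\mathcal R}\in\Theta)\ge p_{\mathcal S}$. Assume that every system with parameter in $\Theta$ is stabilizable and satisfies Assumption 4.4.

Record the transitions at informative steps, and let $\theta_k\in\Theta$ be consistent with them. Let $\Pi_k$ project onto the orthogonal complement of the recorded feature vectors. If $\theta_{\mathcal R}\in\Theta$, then $(\theta_{\mathcal R}-\theta_k)^\top\phi=(\theta_{\mathcal R}-\theta_k)^\top\Pi_k\phi$. Assumption 4.2 therefore holds with
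$$r_k(z)=\operatorname{diam}(\Theta)\,\|\Pi_k\phi(z)\|,$$
where the diameter is taken in the spectral norm. Each informative step lowers the rank of $\Pi_k$, so $d(\eta)\le p$ for every $\eta>0$.

**Corollary 5.1.** *In this setting, let $x(0)\in\mathcal S^t$. If $\theta_{\mathcal R}\in\Theta$, Algorithm 1 satisfies the constraints at all times. Moreover, $K\le(N+B)p$ in either of two cases:*

- *the sets $\mathcal P_\epsilon(x)$ are connected or empty, and $\sigma=\gamma$;*
- *$\mathbb X$ is compact, $f_0$ and $\phi$ are real analytic on $\mathbb R^{n+m}$, and $\sigma$ is sufficiently small.*

*Lipschitz models:* Let $\mathbb Z$ be compact, and let $f$ belong to a known family of stabilizable $(L/2)$-Lipschitz maps that satisfy Assumption 4.4. Start from one recorded transition. Take any consistent member as $\hat f_k$, and set $r_k(z)=L\min_j|z-z_j|$ over the recorded pairs $z_j$. Informative pairs are then $\eta/L$-separated. Under the hypothesis of (b), this gives $K=O(N\epsilon^{-(n+m)})$, with a constant that depends only on $\kappa,\lambda,L$ and $\mathbb Z$.

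### 5.2 A vehicle: the order $Np$ is necessary

Let $N\ge25$ and $p\ge1$. A vehicle with position $q$ and velocity $w$ starts at the origin and obeys
$$q^+=q+w,\qquad w^+=w+u+\sum_{j=1}^p\theta_j\psi_j(q,w),\qquad|w|\le N,\quad|u|\le2.\tag{11}$$
The features
$$\psi_j(q,w)=\max\big\{0,\ \min\{q-q_j,\ q_j+3N-q,\ w-N/4\}\big\},\qquad q_j=3jN^2,$$
describe road sections that may be dangerous at high speed. The prior gives probability $1/2$ to $\theta=0$ and probability $1/(2p)$ to each unit vector $\mathbf e_j$. Take $\mathcal S^t=\{|w|\le1\}$, $\pi^t=-w$ and $\epsilon=1/6$. The learner proposes $u_{\mathcal L}=\min\{1,N-1-w\}$.

**Proposition 5.2.** *For this example:*

1. *Algorithm 1 is safe with probability one. For $\theta=0$ it has $K\le(N+B)p$, where $B$ is an absolute constant.*
2. *Every possibly randomized filter that learns about $\theta$ only from the closed-loop history and satisfies (2) has*
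$$\mathbb E[K\mid\theta=0]\ge(2p_{\mathcal S}-1)\,\frac{Np}{15}.$$

For fixed $p_{\mathcal S}>1/2$, the bound $(N+B)p$ is therefore optimal up to a constant factor in the worst case.

## 6 Conclusion

For deterministic systems with Lipschitz, stabilizable models and a terminal set with slack, stabilizability of the real system can replace the small Lipschitz constant of the original PSF. With connected backup sets or analytic features, short probes make the filter as permissive as an exact-model filter with margin, except for $N+B$ steps per model update. Process noise and an efficient implementation are not treated here.

## A Appendix

### A.1 Tracking and branches

Sections A.1 and A.2 are deterministic arguments on the event $\Omega$. The lemmas refer to one fixed pair $(\hat f,r)$. A trajectory that starts in $\mathbb X$ and lies within $a\le s$ of a trajectory with margin $s$ has margin $s-a$. We use this without comment.

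**Lemma A.1.** *Let $g$ be stabilizable, let $e\ge0$, and let $P$ have length $\ell$ and margin $s\le\bar s$.*

*(i) Let $P$ be a $g$-trajectory. Let $x_0\in\mathbb X$ and $\alpha=\|x_0-\mu_0\|$, with $\kappa\alpha+Ge\le s$. Track $P$ on the system $x_{t+1}=g(x_t,u_t)+e_t$, and write $z_t=(x_t,u_t)$ and $z_\ell=x_\ell$. If $\|e_t\|\le e$ for all $t<i$, then the corrections exist up to index $i$, and*
$$|z_i-P_i|\le\kappa\lambda^i\alpha+Ge.$$

*(ii) Let $P$ be a trajectory of any map, with $\|\mu_{i+1}-g(P_i)\|\le e$ for all $i<\ell$, and let $2Ge\le s$. Then some $g$-trajectory with the same first pair lies within $Ge$ of $P$.*

*Proof.* (i) Let $P^{(i)}$ be the reference after the correction at index $i$. We show by induction that
$$|P^{(i)}_t-P_t|\le\kappa\lambda^t\alpha+\kappa e\sum_{j=1}^i\lambda^{t-j}\qquad(t\ge i).$$
For $i=0$ this is (4). For $t\ge i+1$ the right side is at most $\kappa\alpha+Ge-\kappa e\le s-\kappa e$. The part of $P^{(i)}$ from index $i+1$ thus has margin $\kappa e$ and starts in $\mathbb X\ominus\kappa e$. Its first state differs from $x_{i+1}$ by $e_i$. Hence $x_{i+1}\in\mathbb X$, a correction exists, and (4) gives the bound for $i+1$. The claim is the case $t=i$.

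(ii) We construct, backward in $i$, $g$-trajectories $P^{(i)}$ on the indices $i,\dots,\ell$ that start with $P_i$ and satisfy
$$|P^{(i)}_t-P_t|\le\kappa e\sum_{j=i+1}^t\lambda^{t-j}\le Ge.$$
Start with $P^{(\ell)}=(\mu_\ell)$. The trajectory $P^{(i+1)}$ has margin $s-Ge\ge\kappa e$, and $g(P_i)\in\mathbb X$ is within $e$ of its first state. Let $P^{(i)}$ be $P_i$ followed by a correction of $P^{(i+1)}$ from $g(P_i)$. The bound follows from (4), and $P^{(0)}$ is the required trajectory. ∎

**Lemma A.2.** *Let $P,P'$ be nominal trajectories of equal length with margin $\epsilon/4$. Two branches of $P$ on the same indices, with offsets $o,o'$, differ by at most $\Lambda\max_t\|o_t-o'_t\|$, and so do their successor states. In particular, branches stay within $\Lambda R\le\epsilon/4$ of $P$. Moreover,*
$$|\bar r(P)-\bar r(P')|\le\Lambda|P-P'|.\tag{12}$$

*Proof.* Each step multiplies the bound on the deviation by at most $L$, and there are at most $T+1$ steps. By induction, all pairs remain in $\mathbb Z$, where the Lipschitz bounds apply. Branches of $P$ and $P'$ with equal offsets differ by at most $L^T|P-P'|$, and $r$ is $L$-Lipschitz. This gives (12). ∎

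The bound on the pairs of a branch does not use the margin of the final state of $P$.

### A.2 Proof of Theorem 4.6

Lemma A.3 shows that confidence along branches bounds the tracking error, uniformly in the horizon. Lemma A.4 shows that probes are safe and informative. Lemma A.5 describes the situation in which no probe exists. The theorem then follows by counting.

**Lemma A.3.** *Let $P$ be a nominal trajectory with length $\ell$, margin $\epsilon/4$ and $\bar r(P)\le\beta\le b$. Let $x_0\in\mathbb X$ satisfy $\|x_0-\mu_0\|\le\beta$.*

*(i) Let $z_0,\dots,z_i$, with $i<\ell$, be pairs $z_t=(x_t,u_t)$ that obey $f$ and satisfy $|z_t-P_t|\le A\beta$. Then $r(z_i)\le A\beta/(2G)$.*

*(ii) If the real system tracks $P$ from $x_0$, it stays within $A\beta$ of $P$.*

*Proof.* Put $a=A\beta$. By (10), $3\kappa a\le R\le\epsilon/4$. Also $G\beta\le a/4$.

(i) Under Assumption 4.3(ii), $r(z_i)\le r(P_i)+a/(4G)\le a/(2G)$.

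Now let $f$ be stabilizable. Put $j=\max\{0,i-T\}$ and $\alpha=\|x_j-\mu_j\|\le a$. The $f$-trajectory $(z_j,\dots,z_{i-1},x_i)$ has margin $R-a\ge\kappa\alpha+G\beta$. Let the *nominal* system start in $\mu_j$ and track this trajectory, using corrections for $f$. At index $i$, let it apply $u_i$. Denote its pairs by $\hat z_t$.

This is the setting of Lemma A.1(i) with $g=f$, $e=\beta$ and $e_t=\hat f(\hat z_t)-f(\hat z_t)$. If the disturbances before index $t$ are at most $\beta$, then
$$|\hat z_t-z_t|\le\kappa\lambda^{t-j}\alpha+G\beta.\tag{13}$$
Hence $|\hat z_t-P_t|\le3\kappa a\le R$, so $\hat z_j,\dots,\hat z_t$ is a branch of $P$. It follows that $\|e_t\|\le r(\hat z_t)\le\beta$. By induction, (13) and $r(\hat z_t)\le\beta$ hold up to $t=i$.

Either $j=0$ and $\alpha\le\beta$, or $i-j=T$. In both cases $\lambda^{i-j}\alpha\le\beta+\lambda^Ta$. With (9) and $A=12LG^2$,
$$r(z_i)\le\beta+L(\kappa\beta+\kappa\lambda^Ta+G\beta)\le3LG\beta+\frac a{4G}=\frac a{2G}.$$

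(ii) Apply Lemma A.1(i) with $g=\hat f$ and $e=a/(2G)$. If the model errors before index $i$ are at most $e$, then the deviation up to index $i$ is at most $\kappa\beta+a/2\le a$. By (i) and (5), the model error at index $i$ is then at most $e$ as well. Induction completes the proof. ∎

**Lemma A.4.** *The execution of a probe satisfies the constraints, ends in $\mathcal S^t$, and contains a pair $z$ with $r(z)\ge\eta$.*

*Proof.* Let $z_t$ be the real pairs. During the detour and at its successor state, let $\delta_t$ be the distance between the real and nominal states.

*Step 1: Safety.* By Lemma A.3(ii) with $\beta=\Gamma$, the first $j$ steps satisfy the constraints, and $\delta_j\le A\Gamma$. Whenever $z_t\in\mathbb Z$ and $r(Q_t)\le\Gamma$,
$$\delta_{t+1}\le L\delta_t+r(z_t)\le2L\delta_t+\Gamma.\tag{14}$$
By induction, $\delta_t\le(3L)^{t-j}A\Gamma\le D\Gamma=b/2\le\epsilon/4$, and the margin of the detour keeps these pairs in $\mathbb Z$.

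In case (P1), the real state at index $i+1$ is within $b$ of $\mu_{i+1}$, and hence in $\mathbb X$. The remainder of $P$ has $\bar r\le\Gamma\le b$. By Lemma A.3(ii) with $\beta=b$, it is tracked within $Ab\le\epsilon/4$. The constraints therefore hold and the final state lies in $\mathcal S^t$.

In case (P2), $|z_\ell-z^t(\mu_\ell)|\le\epsilon+b/2\le2\epsilon$. Assumption 4.4 gives $z_\ell\in\mathbb Z$ and $f(z_\ell)\in\mathcal S^t$.

*Step 2: Information.* Suppose that $r(z_t)<\eta$ throughout. Lemma A.1(i) gives $\delta_j\le G\eta$. The first inequality in (14) then gives $\delta_t\le D\eta$ along the detour. At an index with $r(Q_t)\ge\sigma$, we obtain $r(z_t)\ge\sigma-LD\eta=\sigma/2\ge\eta$. This is a contradiction. ∎

**Lemma A.5.** *Suppose that no probe exists at $x$. Let $P$ be a nominal plan from $x$ with length at most $N$, margin $s\in[\epsilon/2,3\epsilon/2]$ and $\bar r(P)\le\Gamma$. Then:*

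*(i) $P$ extends to a nominal plan of any greater length up to $H-1$, with margin $s$ and $\bar r\le\Gamma$.*

*(ii) $\bar r(P)\le\sigma$.*

*Proof.* (i) It suffices to extend by one step a plan of length $\ell<H-1$ with margin $s$ and $\bar r\le\Gamma$. Append the pair $z^t(\mu_\ell)$. Every new branch ends at index $\ell$ and stays within $\epsilon/4$ of the extended trajectory. Its earlier pairs form a branch of the old plan, so $r\le\Gamma$ there. The new branch therefore satisfies (P2). Since no probe exists, $r<\sigma$ along it.

In particular, $r(z^t(\mu_\ell))<\sigma\le\epsilon/2$. By Assumption 4.4 and (5), the new input lies in $\mathbb U\ominus2\epsilon$ and the new state lies in $\mathcal S^t\ominus(3\epsilon/2)$. This proves (i).

(ii) Fix a branch of $P$ with indices $j,\dots,i$ and offsets $o$. Extend $P$ to length $H-1\ge j+B$. Choose an integer $\nu\ge1$ with $L\kappa\Lambda R/\nu\le\Gamma-\sigma$.

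We construct nominal trajectories $Q^0,\dots,Q^\nu$ on the indices $j,\dots,j+B$. Let $Q^0$ be the corresponding part of the extended plan. On the indices $j,\dots,i$, let $Q^{h+1}$ be the branch with offsets $(h+1)o/\nu$. By Lemma A.2, its state at index $i+1$ lies in $\mathbb X$ and is within $\Lambda R/\nu$ of that of $Q^h$. From there, let $Q^{h+1}$ continue with a correction of the remainder of $Q^h$. Then
$$|Q^{h+1}-Q^h|\le\frac{\kappa\Lambda R}{\nu},\qquad\|Q^{h+1}_{j+B}-Q^h_{j+B}\|\le\frac{\kappa\lambda^{B-T-1}\Lambda R}{\nu}.\tag{15}$$

Summing the first bound gives $|Q^h-Q^0|\le\kappa\Lambda R=\epsilon/4$. Each $Q^h$ thus has margin $\epsilon/4$, which also shows inductively that the corrections exist. Summing the second bound and using (9) gives
$$\|Q^h_{j+B}-\mu_{j+B}\|\le\frac{R}{6\kappa A}=\frac b2.$$

Consequently, if $r\le\Gamma$ on the pairs of $Q^h$, these pairs satisfy (P1). Since no probe exists, $r<\sigma$ on them. By (15) and the choice of $\nu$, $r\le\Gamma$ then holds on the pairs of $Q^{h+1}$. As $r\le\Gamma$ on $Q^0$, induction gives $r<\sigma$ on $Q^\nu$, which begins with the given branch. ∎

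*Proof of Theorem 4.6.*

*Step 1: Safety.* By Lemma A.3(ii), a stored solution of (7) is tracked within $A\gamma\le2\epsilon$. Its execution therefore satisfies the constraints and ends in $\mathcal S^t$. Lemma A.4 gives the same for probes. These statements use only the model stored with the backup, for which (5) remains valid after later updates.

A backup is abandoned only for another backup from the current state. Once a backup is finished, $\pi^t$ satisfies the constraints and keeps the state in $\mathcal S^t$. At time zero, either $x(0)\in\mathcal S^t$ or a backup is stored. This proves (a).

*Step 2: Exceptional times.* For each informative step that occurs during a backup, mark the $H$ time steps beginning with the one at which that backup was stored. At most $Hd(\eta)$ steps are marked. It remains to show that an unmarked step $k$ is not an excess intervention.

A probe is not replaced before its first informative step, and the model does not change before that step. By Lemma A.4, such a step occurs. All steps at which line 1 or line 3 is used are therefore marked. Line 2 does not modify the input. We may thus assume that line 4 or line 5 is used, so that no probe exists at $x=x(k)$.

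*Step 3: A confident plan.* We claim that, for the current model, there is a nominal plan from $x$ with length at most $N$, margin $3\epsilon/2$ and $\bar r\le\Gamma$. If $x\in\mathcal S^t$, take the plan of length zero. If $k=0$ and $x\notin\mathcal S^t$, take a feasible point of (7).

Otherwise an unfinished backup is stored. Since $k$ is unmarked, it has had no informative step, so its model is the current one. Since line 1 was not used, it is a solution of (7). The state $x$ is within $A\gamma$ of the first state of its remainder. A correction of this remainder from $x$ differs from it by at most $\kappa A\gamma=\Gamma/(4\Lambda)\le\epsilon/2$. The correction is a plan with margin $3\epsilon/2$, and (12) gives $\bar r\le\gamma+\Gamma/4\le\Gamma$. This proves the claim.

Both parts of Lemma A.5 now give a nominal plan $\hat P^0$ from $x$ with length $N$, margin $3\epsilon/2$ and $\bar r(\hat P^0)\le\sigma$.

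Put $\Delta=A\gamma\le\epsilon/2$. Call $P\in\mathcal P_\epsilon(x)$ *covered* if some nominal trajectory $\hat P$ has the same first pair as $P$ and satisfies
$$|\hat P-P|\le\Delta,\qquad\bar r(\hat P)\le\gamma.$$
If $P\in\mathcal P_{3\epsilon}(x)$ is covered, then $\hat P$ is feasible for (7) and has the same first input as $P$. Line 4 is then used, and $\|u(k)-u_{\mathcal L}(k)\|\le\|v_0-u_{\mathcal L}(k)\|$. It suffices to show that every element of $\mathcal P_{3\epsilon}(x)$ is covered.

*Step 4: Proof of (b).* By Lemma A.3(ii), the real trajectory that tracks $\hat P^0$ stays within $\Delta$ of it. This trajectory belongs to $\mathcal P_\epsilon(x)$ and is covered.

Let $P$ be covered by $\hat P$, and let $P'\in\mathcal P_\epsilon(x)$ satisfy $|P'-P|\le\Delta$. Then $\hat P$ has margin $\epsilon/2$, and $|P'-\hat P|\le2\Delta$. Lemma A.3(i), applied to $\hat P$ with $\beta=2\gamma\le b$, gives $r(P'_i)\le\Delta/G$ for all $i<N$.

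By Lemma A.1(ii) with $g=\hat f$ and $e=\Delta/G$, there is a nominal trajectory $\hat P'$ with the same first pair as $P'$ and $|\hat P'-P'|\le\Delta$. It is a plan with margin $\epsilon/2$, and (12) gives
$$\bar r(\hat P')\le\gamma+3\Lambda\Delta\le4A\Lambda\gamma\le\Gamma.$$
Lemma A.5(ii) improves this to $\bar r(\hat P')\le\sigma\le\gamma$. Hence $P'$ is covered.

The covered plans thus form a nonempty, open and closed subset of $\mathcal P_\epsilon(x)$. By connectedness, every plan is covered. The statement about the constants follows from (9) and (10).

*Step 5: Proof of (c).* For $y=(x,\theta,M)\in\mathbb X\times\mathcal C$ and $v\in\mathbb R^{mN}$, let $z_i(y,v)$ be the pairs generated from $x$ by the model $f_0+\theta^\top\phi$ and the inputs $v$. Define
$$W(y,v)=\max_{i<N}\|M\phi(z_i(y,v))\|,\qquad\varrho=\frac{\Gamma}{2\Lambda L^N},\qquad\gamma'=\frac{\gamma}{(3L)^N}.$$
We claim that the following implication holds for all sufficiently small $\sigma$, all $y$, and all $v^0\in\mathbb U^N$:
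$$W(y,v)\le\sigma\ \text{ whenever }\max_i\|v_i-v^0_i\|\le\varrho\quad\Longrightarrow\quad W(y,\cdot)\le\gamma'\ \text{ on }\mathbb U^N.\tag{16}$$
Otherwise take counterexamples with $\sigma\to0$ and pass to a convergent subsequence. By continuity, $W(y,\cdot)$ vanishes on an open set for the limit $y$, but is at least $\gamma'$ at some point. This contradicts the identity theorem, because each map $v\mapsto M\phi(z_i(y,v))$ is real analytic on $\mathbb R^{mN}$.

Now let $y$ consist of the current state and model, and let $v^0$ be the inputs of $\hat P^0$. A nominal trajectory with inputs within $\varrho$ of $v^0$ stays within $L^N\varrho=\Gamma/(2\Lambda)\le\epsilon$ of $\hat P^0$. It is a plan with margin $\epsilon/2$, and (12) gives $\bar r\le\sigma+\Gamma/2\le\Gamma$. By Lemma A.5(ii) it has $\bar r\le\sigma$. Hence (16) applies.

Let $P\in\mathcal P_{3\epsilon}(x)$, and let $\hat P$ be the nominal trajectory from $x$ with the same inputs. As in (14), their state distances satisfy $\delta_{i+1}\le2L\delta_i+\gamma'$. By induction, $\hat P$ remains in the constraints and $|\hat P-P|\le(3L)^N\gamma'=\gamma\le\Delta$. Each branch of $\hat P$ is part of a nominal trajectory from $x$ with inputs in $\mathbb U$, so $\bar r(\hat P)\le\gamma'\le\gamma$. Thus $P$ is covered. ∎

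### A.3 Proof of Proposition 5.2

*Part 1.* Each $\psi_j$ is $1$-Lipschitz, and at most one of them is nonzero at any state. For a deviation $\tilde x=(\tilde q,\tilde w)$ from a reference $(\mu,v)$, apply
$$u=v-\tilde q-2\tilde w-\sum_j\theta_j\big(\psi_j(x)-\psi_j(\mu)\big).$$
Then $\tilde q^+=-\tilde w^+=\tilde q+\tilde w$. The deviation at most doubles in the first step and vanishes after the second, and $|u-v|\le4\|\tilde x\|$. Every system in the prior is therefore stabilizable with $\kappa=16$ and $\lambda=1/2$. The construction of Section 5.1 satisfies Assumption 4.2 with $L=4$.

Within distance $1/3$ of a terminal pair, the constraints hold, all $\psi_j$ vanish, and $|w^+|\le2/3$. This is Assumption 4.4. For $\theta=0$ the system is linear, so $\mathcal P_\epsilon(x)$ is convex. Corollary 5.1 applies.

*Part 2.* Let $\theta=0$. From any state in $\mathbb X$, the proposed input lies in $[-1,1]$ and leads to $|w^+|\le N-1$. Another $N-1$ inputs in $[-1,1]$ bring $w$ to zero. Hence $J^\star=0$, and every modified step of a safe run is an excess intervention.

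Let $\Pr_0$ denote probability given $\theta=0$, and let $E$ be the event that the run is safe. Let $\tau_j$ be the first time with $q>q_j$. Let $E_j\subseteq E$ be the event that $\tau_j<\infty$ and $w(\tau_j)\ge3N/4$.

*Fast entries are risky.* With the same internal randomness of the filter, the runs for $\theta=0$ and $\theta=\mathbf e_j$ coincide up to the state at time $\tau_j$. Suppose that $E_j$ occurs and that the run for $\mathbf e_j$ is safe. At time $\tau_j+1$, that run has
$$q\in(q_j+3N/4,\ q_j+2N],\qquad w\ge3N/4-2,$$
so $\psi_j\ge N/2-2$. Then $w(\tau_j+2)\ge5N/4-6>N$, which is a contradiction. Condition (2) therefore implies
$$1-p_{\mathcal S}\ge\frac{1-\Pr_0(E)}2+\frac1{2p}\sum_{j=1}^p\Pr\nolimits_0(E_j).\tag{17}$$

*Slow entries need interventions.* Consider a safe run for $\theta=0$. If some $\tau_j$ is infinite, then $K=\infty$, because finitely many modifications would give $q\to\infty$. Otherwise, since $|w|\le N$, the windows of $2N$ steps before $\tau_1,\dots,\tau_p$ consist of nonnegative times and are disjoint.

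Suppose that $I$ steps are modified in the window before $\tau_j$. An unmodified step maps $w$ to $\min\{w+1,N-1\}$, and a modified step lowers $w$ by at most $2$. If some unmodified step in the window ends at $N-1$, then $w(\tau_j)\ge N-1-2I$. If none does, then $w(\tau_j)\ge-N+(2N-I)-2I$. In both cases $w(\tau_j)\ge N-1-3I$. On $E\setminus E_j$ this gives $I>(N-4)/12\ge N/15$.

Summing over $j$ and using (17),
$$\mathbb E[K\mid\theta=0]\ge\frac N{15}\sum_{j=1}^p\big(\Pr\nolimits_0(E)-\Pr\nolimits_0(E_j)\big)\ge(2p_{\mathcal S}-1)\frac{Np}{15}.\qquad∎$$
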